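# Normal Errors Are Hardest, up to Constants, for Mean Squared Error in Bounded Inverse Problems on Superreflexive Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Much of what is known about the difficulty of statistical inverse problems assumes normal errors. Suppose instead that the errors are i.i.d. with an arbitrary known distribution $\mu$, that the data kernels are uniformly bounded, and that the models form a bounded subset of a superreflexive Banach space, such as a Hilbert space or $L_p$ with $1<p<\infty$. We show that there is a $\sigma$ such that every estimator of a Hilbert-valued parameter under $N(0,\sigma^2)$ errors can be matched under $\mu$, within a factor of two in mean squared error at every model. The number $\sigma$ depends only on $\mu$, the space, and the two bounds. For a class of smooth densities that includes the Cauchy, the reverse comparison holds with another $\sigma$. For closed convex sets of models and errors with finite Fisher information, we deduce a necessary and sufficient condition for consistency in norm. The comparison fails for Cauchy errors in every space that contains $\ell_1^d$ uniformly, so among Banach lattices it characterizes superreflexivity.

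## 1. Introduction

This paper compares inverse problems that differ only in the distribution of their errors. In a linear inverse problem we observe

$$X_j=\langle\kappa_j,\theta\rangle+\epsilon_j,\qquad j=1,\dots,n. \tag{1.1}$$

The model $\theta$ lies in a subset $\Theta$ of a separable Banach space $\mathcal T$, the data kernels $\kappa_j$ lie in $\mathcal T^*$, and the errors are i.i.d. with known distribution $\mu$.

Evans and Stark [3, §2.4] asked how consistent estimation depends on $\mu$. For bounded kernels and a line segment $\Theta=\{t\xi:0\le t\le1\}$ they obtained a clean answer, related to results of Kakutani and of Shepp [14]. Normal errors permit consistent estimation exactly when $\sum_j\langle\kappa_j,\xi\rangle^2=\infty$. No absolutely continuous distribution is harder, and those with finite Fisher information are equally hard. The tails of $\mu$ play no role. In infinite dimensions they gave only a sufficient condition. They also remarked that Donoho's theory of minimax estimation [2] seemed confined to normal errors.

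There is a real obstacle to extending the one-dimensional answer. Heavy tails force us to transform the data, and the mean of a transformed datum is nonlinear in the signal. When many unknowns remain uncertain, the resulting biases can accumulate. We show that the geometry of $\mathcal T$ controls whether they do.

Suppose that $\mathcal T$ is superreflexive, that is, it has an equivalent uniformly convex norm. Suppose also that $\Theta$ and the kernels are bounded. Our main result, Theorem 2.3, says that errors with any distribution $\mu$ are then no worse than normal errors of some fixed variance, up to a factor of two in mean squared error. This holds for every $n$, every Hilbert-valued parameter and every estimator, at each model separately. The set $\Theta$ need not be convex or compact, and the parameter need not be linear. If $\mu$ has a smooth density in the sense of Definition 2.2, the comparison also runs the other way, and every minimax mean squared error under $\mu$ lies between two normal ones, up to factors of two. The estimators we obtain are not explicit.

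The closest earlier results are of three kinds.

- Grama and Nussbaum [4] prove that regression with regular non-normal errors is asymptotically equivalent to normal regression. Their conclusion is stronger than ours, because it covers all bounded losses with exact constants. It requires equally spaced observations, a regular error density, and Hölder smoothness greater than $1/2$.
- Some comparisons treat one datum at a time. Lou, Bresler and Pananjady [9] transform uniform, Erlang and Laplace observations approximately into normal ones. The approximation errors add, so the variance in their guarantee grows with $n$. The "less noisy" order of Körner and Marton loses nothing with $n$; see Makur and Polyanskiy [10]. But it ignores the geometry of $\Theta$, and Theorem 4.4 shows that no such argument can handle Cauchy errors.
- Other results concern particular parameters or estimators. Li [6] characterizes the consistently estimable linear functionals on a Hilbert space for sufficiently regular errors. Mollenhauer et al. [11] obtain optimal rates for kernel ridge regression under moment conditions.

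Section 2 states the comparison theorem, and Section 3 proves it. Section 4 applies it to linear parameters and to consistency, and shows that a geometric hypothesis is needed. Appendix A lists the facts we use about Banach spaces and Fisher information.

## 2. Comparing Error Distributions

### 2.1. The forward problem

It costs nothing to allow a nonlinear forward mapping.

**Notation 2.1.** Let $B$ be the closed unit ball of $\mathcal T$, let $\Theta$ be any set, and let $F:\Theta\to B$ be any mapping. Let $\kappa_1,\dots,\kappa_n\in\mathcal T^*$ have norm at most one, and put

$$x_j=x_j(\theta)=\langle\kappa_j,F(\theta)\rangle\in[-1,1].$$

In the experiment $\mathcal E(\mu,m)$ we observe $X_{jl}=x_j+\epsilon_{jl}$ for $j\le n$ and $l\le m$, where the errors are i.i.d. with distribution $\mu$. Write $\mathcal E(\mu)=\mathcal E(\mu,1)$. A parameter is any mapping $g$ from $\Theta$ to a separable Hilbert space $\mathcal H$, and $\mathrm{MSE}_\theta(\hat g)=\mathbb E_\theta\|\hat g-g(\theta)\|^2$.

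Problem (1.1) is the case in which $F$ is an inclusion. Other bounds on the models and kernels reduce to this case on dividing the data by the product of the bounds.

**Definition 2.2.** A probability density $f$ on $\mathbb R$ is *smooth* if it is positive, infinitely differentiable, and satisfies

$$\int\frac{\max_{1\le d\le Q}\ \sup_{|x|\le r}|f^{(d)}(y-x)|^2}{\inf_{|x|\le r}f(y-x)}\,dy<\infty \tag{2.1}$$

for all $Q\in\mathbb N$ and $r>0$. We write $f_\sigma(y)=f(y/\sigma)/\sigma$.

The normal, Cauchy, Student and logistic densities are smooth. Dilation preserves smoothness.

### 2.2. The comparison theorem

**Theorem 2.3.** *Let $\mathcal T$ be superreflexive, let $\mu$ be any probability distribution on $\mathbb R$, and let $f$ be a smooth density. There is a constant $A=A(\mathcal T,\mu,f)$ with the following property. Let $m\in\mathbb N$ and $\sigma\ge1$ satisfy $m\sigma^2>A$. For any $n$, $\{\kappa_j\}$, $\Theta$, $F$ and $g$ as in Notation 2.1, and any estimator $\hat g$ in $\mathcal E(f_\sigma)$, there is an estimator $\tilde g$ in $\mathcal E(\mu,m)$ such that*

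$$\mathrm{MSE}_\theta(\tilde g)\le\Big(1-\frac{A}{m\sigma^2}\Big)^{-1}\mathrm{MSE}_\theta(\hat g)\qquad\text{for every }\theta\in\Theta. \tag{2.2}$$

Say that one experiment *matches* another if, for each parameter and each estimator in the second, some estimator in the first has at most twice the mean squared error at every $\theta$.

**Corollary 2.4.** *Let $\mathcal T$ be superreflexive, and use Notation 2.1.*

*(i) For every $\mu$ there is $\sigma_+=\sigma_+(\mathcal T,\mu)$ such that $\mathcal E(\mu)$ matches $\mathcal E(N(0,\sigma_+^2))$.*

*(ii) If $\mu$ has a smooth density, there is $\sigma_-=\sigma_-(\mathcal T,\mu)>0$ such that $\mathcal E(N(0,\sigma_-^2))$ matches $\mathcal E(\mu)$. In that case the minimax mean squared error $R$ of every parameter satisfies*

$$\tfrac12R\big(N(0,\sigma_-^2)\big)\le R(\mu)\le2R\big(N(0,\sigma_+^2)\big).$$

*Proof.* For (i), apply Theorem 2.3 with $f$ standard normal, $m=1$ and $\sigma^2=\max(1,2A)$. For (ii), let $f$ be the density of $\mu$, put $N(0,1)$ in the role of the arbitrary distribution, and take $\sigma=1$ and $m\ge2A$. The averages of the replicates are sufficient in $\mathcal E(N(0,1),m)$, so the Rao–Blackwell theorem gives the result with $\sigma_-^2=1/m$. ∎

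**Example 2.5.** Suppose we observe a function $F(\theta)$ at arbitrary points of $[0,1]^d$, and that $F(\Theta)$ is bounded in a Hölder norm of some exponent $\beta\in(0,1]$. Choose $0<s<\beta$ and $d/s<p<\infty$. Then $F(\Theta)$ is bounded in the Sobolev space $W^{s,p}$. This space embeds isomorphically in an $L_p$ space, so it is superreflexive, and point evaluations on it are uniformly bounded. Corollary 2.4 therefore applies, however small $\beta$ is. The mapping $F$ could be the solution operator of a nonlinear differential equation, and $g(\theta)$ the unknown coefficient.

**Remark 2.6.** The comparison extends to the loss $d^2$ whenever $d$ is a complete separable metric that embeds isometrically in a Hilbert space. Estimate the embedded parameter, then move to a point of the image at no more than twice the least possible distance. This multiplies the loss by at most 9. By Schoenberg's theorems [13], such losses include zero–one loss on a countable set, $L_1$ error, Hilbert norm error, and $1-\exp(-\|a-g\|^2/\rho^2)$ for a Hilbert norm and any $\rho>0$.

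## 3. Proof of the Comparison Theorem

We first reduce the data to variables with finitely many values. These give nearly unbiased estimates of $x_j$, provided we have a good preliminary guess. Uniform convexity supplies the guesses and leads to an inequality of Bessel type. That inequality lets us trade one kind of data for the other a little at a time.

Take $q$, $c_0$ and $\Phi$ from Theorem A.1. Put $\alpha=1/(4q+12)$ and fix an integer $Q\ge2/\alpha$. Let $\hat\mu$ be the characteristic function of $\mu$, and choose $\tau\in(0,1]$ so that $|\hat\mu(k\tau)|\ge1/2$ for $k=1,\dots,Q$. In this section $C$ denotes constants that depend only on $\mathcal T$ and $\tau$. For $\phi\in C^Q[-1,1]$ put

$$[\phi]=\max_{1\le d\le Q}\ \sup_{|x|\le1}|\phi^{(d)}(x)|.$$

### 3.1. Coarsening the data

List the functions $\sin(k\tau x)$ and $\cos(k\tau x)$, $1\le k\le Q$, as $h_1,\dots,h_{2Q}$, with $h_1(x)=\sin\tau x$. Let $H_1,\dots,H_{2Q}$ be the corresponding imaginary and real parts of $e^{ik\tau y}/\hat\mu(k\tau)$. Then $|H_r|\le2$ and $\mathbb EH_r(x+\epsilon)=h_r(x)$.

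Given a datum $X=x+\epsilon$, generate $W$, equal to $(r,\pm)$ with probability $(1\pm H_r(X)/2)/(4Q)$. The probability that $W$ equals $w=(r,\pm)$ is then

$$P_w(x)=\frac{1\pm h_r(x)/2}{4Q}\ \ge\ \frac1{8Q}. \tag{3.1}$$

The statistic

$$Z_r(W)=4Q\big(1\{W=(r,+)\}-1\{W=(r,-)\}\big)$$

has mean $h_r(x)$.

**Lemma 3.1.** *Suppose $\phi(0)=0$, $[\phi]\le1$ and $z\in[-1,1]$. There is a function $D_z$ with $|D_z|\le C$ such that*

$$\Big|\sum_wD_z(w)P_w(x)-\phi(x)\Big|\le C|x-z|^Q,\qquad|x|\le1.$$

*Proof.* The Vandermonde system

$$\sum_{k=1}^Qa_k(ik\tau)^d=\phi^{(d)}(z),\qquad0\le d<Q,$$

has a solution with $|a_k|\le C$. The real part of $\sum_ka_ke^{ik\tau(x-z)}$ is a combination $\sum_rc_rh_r(x)$ with $|c_r|\le C$. Its derivatives of order less than $Q$ agree with those of $\phi$ at $z$. Take $D_z=\sum_rc_rZ_r$ and apply Taylor's theorem. ∎

### 3.2. Predicting the next signal

In this subsection and the next, $W_1,\dots,W_n$ are coarsened data for an arbitrary list of kernels, with repetitions allowed. Let $\mathcal F_j=\sigma(W_1,\dots,W_j)$.

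**Lemma 3.2.** *Let $J\subset\{1,\dots,n\}$ be a random set with $\{j\in J\}\in\mathcal F_{j-1}$ for all $j$. There are $\mathcal F_{j-1}$-measurable statistics $z_j\in[-1,1]$ such that, for every $\theta$,*

$$\mathbb E_\theta\Big(\sum_{j\in J}|x_j-z_j|^Q\Big)^3\le C\,\mathbb E_\theta\,\#J.$$

The proof turns a bound on the number of mistakes into a finite family of forecasters. This device comes from online learning; see Ben-David, Pál and Shalev-Shwartz [1].

*Proof.* List $J$ as $j(1)<\dots<j(N)$, and call the observation of $W_{j(i)}$ *round $i$*. Put $s_i=i^{-\alpha}$ and $\Gamma_i=\{k/i:k\in\mathbb Z,\ |k|\le i\}$.

*Forecasters.* A *script* is a sequence $a=(a_1,\dots,a_n)$ with $a_i\in\Gamma_i\cup\{*\}$. It determines closed convex sets $\mathcal C_i$ and forecasts $e_i(a)\in[-1,1]$ as follows. Start from $\mathcal C_0=B$. Let $u_i$ minimize $\Phi$ on $\mathcal C_i$, with $u_i=0$ if $\mathcal C_i$ is empty.

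- If $a_i=*$, put $e_i(a)=\langle\kappa_{j(i)},u_{i-1}\rangle$ and $\mathcal C_i=\mathcal C_{i-1}$.
- Otherwise round $i$ is a *correction*. Put $e_i(a)=a_i$ and $\mathcal C_i=\mathcal C_{i-1}\cap\{u:|\langle\kappa_{j(i)},u\rangle-a_i|\le s_i\}$.

Fix $\theta$ and define a script $a^\circ$ recursively. It makes a correction exactly when

$$|\langle\kappa_{j(i)},u_{i-1}\rangle-x_{j(i)}|>3s_i,$$

and then uses a point of $\Gamma_i$ nearest to $x_{j(i)}$. Its sets always contain $F(\theta)$. Its forecasts $e_i^\circ$ are determined before round $i$ and satisfy $|e_i^\circ-x_{j(i)}|\le3s_i$.

After a correction, $|\langle\kappa_{j(i)},u_i\rangle-x_{j(i)}|\le2s_i$, so $\|u_i-u_{i-1}\|\ge s_i$. By (A.2), $\Phi(u_i)\ge\Phi(u_{i-1})+2c_0s_i^q$. Since $\Phi$ is bounded on $B$, the script $a^\circ$ makes at most $CN^{\alpha q}$ corrections in $N$ rounds.

*Weights.* Let $\nu_0$ be the distribution on scripts with independent entries, in which $a_i=*$ has probability $1-(i+1)^{-2}$ and the remaining mass is uniform on $\Gamma_i$. Each point of $\Gamma_i$ has probability at least $(i+1)^{-4}$, and $\prod_{i\ge1}(1-(i+1)^{-2})=1/2$. Let $\mathcal A_N$ be the set of scripts that agree with $a^\circ$ in the first $N$ places. For $N\ge1$,

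$$-\log\nu_0(\mathcal A_N)\le CN^{\alpha q}\log(N+1)\le CN^{\alpha(q+1)}. \tag{3.2}$$

Put $b=4Q+1$ and $\eta=\tau/(8b^2)$. In round $i$ define

$$b_i(e,e')=1\{|e-e'|>8s_i\}\,\operatorname{sgn}(e-e')\Big(Z_1(W_{j(i)})-h_1\big(\tfrac{e+e'}2\big)\Big),$$

and update the weights by

$$\nu_i(a)=\nu_{i-1}(a)\Big(1+\eta s_i\sum_{a'}\nu_{i-1}(a')\,b_i\big(e_i(a),e_i(a')\big)\Big).$$

The function $b_i$ is antisymmetric and bounded by $b$, so $\nu_i$ is again a probability distribution. Let $z_{j(i)}$ be a median of the forecasts $e_i(a)$ under $\nu_{i-1}$, and let $z_j=0$ for $j\notin J$. These statistics do not involve $\theta$.

*Analysis.* Write $1+\Delta_i$ for the factor applied in round $i$ to a script that forecasts $e_i^\circ$, and put

$$\beta_i=\nu_{i-1}\{a:|e_i(a)-e_i^\circ|>8s_i\}.$$

If $|e'-e_i^\circ|>8s_i$, then $x_{j(i)}$ lies on the same side of the midpoint $(e'+e_i^\circ)/2$ as $e_i^\circ$, at distance at least $s_i$ from it. Also $h_1'\ge\tau/2$ on $[-1,1]$. Hence, conditionally on the past,

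$$\mathbb E\Delta_i\ge\tfrac12\eta\tau s_i^2\beta_i,\qquad|\Delta_i|\le\eta bs_i\beta_i\le\tfrac12.$$

For such $\Delta$ we have $(1+\Delta)^{-1}\le1-\Delta+2\Delta^2$. With $c=\eta\tau/4$, the conditional mean of $(1+\Delta_i)^{-1}$ is therefore at most $1-cs_i^2\beta_i$. Thus

$$\Xi_j=\prod_{i:\,j(i)\le j}\frac{\exp(cs_i^2\beta_i)}{1+\Delta_i},\qquad0\le j\le n,$$

is a nonnegative supermartingale that equals one until the first round. Put $\xi=\log\max_j\Xi_j\ge0$. The maximal inequality, applied conditionally just before the first round, gives

$$\mathbb P_\theta\{\xi>t\}\le e^{-t}\,\mathbb P_\theta\{N\ge1\},\qquad t\ge0. \tag{3.3}$$

Now $\nu_0(\mathcal A_N)\prod_{i\le N}(1+\Delta_i)=\nu_N(\mathcal A_N)\le1$. By (3.2), for $N\ge1$,

$$c\sum_{i\le N}s_i^2\beta_i\le\xi+CN^{\alpha(q+1)}.$$

If $|z_{j(i)}-x_{j(i)}|>11s_i$, then $|z_{j(i)}-e_i^\circ|>8s_i$, and so $\beta_i\ge1/2$. The number of such rounds is at most $C(1+\xi)N^{\alpha(q+3)}=C(1+\xi)N^{1/4}$. The other rounds contribute at most $11^Q\sum_ii^{-\alpha Q}\le C$ to $L=\sum_{j\in J}|x_j-z_j|^Q$. Hence $L\le C(1+\xi)N^{1/4}$, and Young's inequality gives

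$$L^3\le C\big(N+(1+\xi)^{12}1\{N\ge1\}\big).$$

Take expectations and use (3.3). ∎

### 3.3. An inequality of Bessel type

Give $\theta$ a prior distribution with finite support, and let $G$ be a real function of $\theta$.

**Lemma 3.3.** *For every $\phi\in C^Q[-1,1]$,*

$$\sum_{j=1}^n\mathbb E\big[\operatorname{Cov}\big(G,\phi(x_j)\mid\mathcal F_{j-1}\big)^2\big]\le C[\phi]^2\operatorname{Var}G.$$

*Proof.* We may assume $\phi(0)=0$ and $[\phi]=1$. Write $\lambda_j$ for the conditional covariance, $|\lambda|^2=\sum_j\lambda_j^2$, and $\Lambda^2=\mathbb E|\lambda|^2$.

For $k\in\mathbb Z$ let $J_k=\{j:2^{k-1}<|\lambda_j|\le2^k\}$. Membership of $j$ in $J_k$ is determined by $\mathcal F_{j-1}$. Apply Lemma 3.2 to each $J_k$ to define $z_j$ for $j\in J_k$, and put $z_j=0$ when $\lambda_j=0$. Let

$$L_k=\sum_{j\in J_k}|x_j-z_j|^Q,\qquad\Sigma=\sum_j|\lambda_j|\,|x_j-z_j|^Q.$$

If $J_k$ is nonempty, then $2^k<2|\lambda|$. By Hölder's inequality,

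$$\Sigma\le\sum_k2^kL_k\le\Big(\sum_k4^kL_k^3\Big)^{1/3}\Big(\sum_{2^k<2|\lambda|}2^{k/2}\Big)^{2/3}\le C\Big(\sum_k4^kL_k^3\Big)^{1/3}|\lambda|^{1/3}.$$

Lemma 3.2, averaged over the prior, gives

$$\mathbb E\sum_k4^kL_k^3\le C\,\mathbb E\sum_k4^k\#J_k\le C\Lambda^2.$$

A second use of Hölder's inequality yields

$$\mathbb E\Sigma^2\le C(\Lambda^2)^{2/3}(\Lambda^2)^{1/3}=C\Lambda^2. \tag{3.4}$$

Let $G_j=\mathbb E[G\mid\mathcal F_j]$ and $D_j=D_{z_j}(W_j)$. By Lemma 3.1,

$$\phi(x_j)=\mathbb E[D_j\mid\theta,\mathcal F_{j-1}]+R_j,\qquad|R_j|\le C|x_j-z_j|^Q.$$

Therefore

$$\lambda_j=\mathbb E\big[(G_j-G_{j-1})D_j\mid\mathcal F_{j-1}\big]+\mathbb E\big[(G-G_{j-1})R_j\mid\mathcal F_{j-1}\big].$$

Multiply by $\lambda_j$, sum over $j$, and take expectations:

$$\Lambda^2\le C\,\mathbb E\sum_j|\lambda_j|\,|G_j-G_{j-1}|+C\,\mathbb E\Big[\Sigma\max_{0\le j\le n}|G-G_j|\Big].$$

The first term is at most $C\Lambda\sqrt{\operatorname{Var}G}$, because martingale differences are orthogonal. The second has the same bound, by (3.4) and Doob's inequality. The lemma follows because $\Lambda$ is finite. ∎

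Return to $\mathcal E(\mu,m)$, and let $W_\iota$ be the coarsened datum with index $\iota=(j,l)$. For a set $S$ of indices put $W_S=(W_\iota)_{\iota\in S}$ and

$$v(S)=\mathbb E\operatorname{Var}(G\mid W_S),\qquad c_j(\phi,S)=\mathbb E\big[\operatorname{Cov}(G,\phi(x_j)\mid W_S)^2\big].$$

Let $\{U_\iota\}$ be i.i.d. uniform on $[0,1]$ and independent of everything else. Put $S_p=\{\iota:U_\iota\le p\}$.

**Lemma 3.4.** *For $0\le p_0\le1$,*

$$\sum_{j=1}^n\int_{p_0}^1\mathbb E\,c_j(\phi,S_p)\,dp\le\frac Cm\,[\phi]^2\,\mathbb E\,v(S_{p_0}).$$

*Proof.* Again assume $\phi(0)=0$ and $[\phi]=1$, so that $|\phi|\le1$. Let $\mathcal D$ be the finite list consisting of $\phi$ and all the functions $P_w$ and $\phi P_w$. Each $\psi\in\mathcal D$ has $[\psi]\le C$. We claim that, for $\iota=(j,l)$,

$$c_j(\phi,S)\le C\sum_{\psi\in\mathcal D}c_j(\psi,S\setminus\{\iota\}). \tag{3.5}$$

This is trivial if $\iota\notin S$. Otherwise, let primes denote conditioning on $W_{S\setminus\{\iota\}}$, and put $\bar\phi=\mathbb E[\phi(x_j)\mid W_S]$. On the event $W_\iota=w$, Bayes' rule gives

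$$\operatorname{Cov}(G,\phi(x_j)\mid W_S)=\frac{\operatorname{Cov}'\big(G,(\phi P_w)(x_j)\big)-\bar\phi\operatorname{Cov}'\big(G,P_w(x_j)\big)}{\mathbb E'P_w(x_j)}.$$

Since $|\bar\phi|\le1$, the claim follows from (3.1).

The set $S_p\setminus\{\iota\}$ is independent of $U_\iota$, so

$$\int_{p_0}^1\mathbb E\,c_j(\psi,S_p\setminus\{\iota\})\,dp=\mathbb E\Big[1\{U_\iota>p_0\}\,c_j\big(\psi,\{\iota':U_{\iota'}<U_\iota\}\big)\Big].$$

Sum over $\iota$, and condition on $\{U_\iota\}$ and $W_{S_{p_0}}$. Apply Lemma 3.3 with the posterior as prior and the remaining data listed in increasing order of $U_\iota$. The sum is at most $C\,\mathbb Ev(S_{p_0})$. Combine this with (3.5), and note that each $j$ occurs in $m$ indices. ∎

### 3.4. Trading one kind of data for another

*Proof of Theorem 2.3.* We keep the prior and $G$ from Section 3.3.

*Step 1: representing the smooth experiment.* After division by $\sigma$, the data $Y_j$ of $\mathcal E(f_\sigma)$ have densities $f(y-x_j/\sigma)$. Put

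$$\underline f(y)=\inf_{|x|\le1}f(y-x),\qquad\delta=\tfrac12\int\underline f\in(0,\tfrac12],\qquad k_y(x)=\frac{f(y-x/\sigma)-\underline f(y)/2}{1-\delta}.$$

For $|x|\le1$, the function $y\mapsto k_y(x)$ is a probability density, and $k_y(x)\ge\underline f(y)/2$. Let $I_Q$ be the integral in (2.1) with $r=1$. Since $\sigma\ge1$,

$$\int\frac{[k_y]^2}{\underline f(y)}\,dy\le\frac{4I_Q}{\sigma^2}. \tag{3.6}$$

Let $V_j$ have density $k_y(x_j)$. Given $\theta$, take these variables independent of each other and of the $W_\iota$. Reveal each $V_j$ at an independent standard exponential time, and let $R_t$ be the set of indices revealed by time $t$. Define

$$v(S,R)=\mathbb E\operatorname{Var}(G\mid W_S,V_R),\qquad M(p,t)=\mathbb E\,v(S_p,R_t).$$

The function $M$ is a polynomial in $p$ and $e^{-t}$, and is nonincreasing in $p$.

At time $t_1=\log(1/\delta)$, each $V_j$ is missing with probability $\delta$. Replacing the missing ones by independent draws from the density $\underline f/(2\delta)$ produces data distributed as $Y$. Hence

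$$M(0,t_1)\le\mathbb E\operatorname{Var}(G\mid Y). \tag{3.7}$$

*Step 2: a differential inequality.* Each missing index is revealed at rate one, so

$$-\partial_tM(p,t)=\mathbb E\sum_{j\notin R_t}\big(v(S_p,R_t)-v(S_p,R_t\cup\{j\})\big).$$

For $j\notin R$ and $\mathcal G=\sigma(W_S,V_R)$, Bayes' rule gives

$$v(S,R)-v(S,R\cup\{j\})=\mathbb E\int\frac{\operatorname{Cov}(G,k_y(x_j)\mid\mathcal G)^2}{\mathbb E[k_y(x_j)\mid\mathcal G]}\,dy\le2\int\frac{\mathbb E\big[\operatorname{Cov}(G,k_y(x_j)\mid\mathcal G)^2\big]}{\underline f(y)}\,dy.$$

Conditioning on $R_t$ and $V_{R_t}$ only changes the prior. Apply Lemma 3.4 conditionally with $\phi=k_y$, and integrate over $y$ using (3.6). We obtain

$$-\int_{p_0}^1\partial_tM(p,t)\,dp\le\gamma M(p_0,t),\qquad\gamma=\frac{CI_Q}{m\sigma^2}. \tag{3.8}$$

Put $A=CI_Qt_1$, with $C$ as in (3.8), and put $a(t)=\gamma(t_1-t)$. Then $a(0)=A/(m\sigma^2)<1$ and $a(t_1)=0$. By (3.8),

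$$\frac d{dt}\int_{a(t)}^1M(p,t)\,dp=\gamma M(a(t),t)+\int_{a(t)}^1\partial_tM(p,t)\,dp\ge0$$

for $0\le t\le t_1$. Consequently

$$(1-a(0))M(1,0)\le\int_{a(0)}^1M(p,0)\,dp\le\int_0^1M(p,t_1)\,dp\le M(0,t_1).$$

Write $W$ for all the coarsened data. With (3.7), the last display gives

$$\Big(1-\frac A{m\sigma^2}\Big)\,\mathbb E\operatorname{Var}(G\mid W)\le\mathbb E\operatorname{Var}(G\mid Y). \tag{3.9}$$

Summing over coordinates gives the same inequality for the Bayes mean squared errors of $g$, for every prior with finite support.

*Step 3: from priors to individual models.* Let $r(\theta)$ be the right side of (2.2). We may discard the models at which it is infinite. Estimators based on $W$ form a finite product of copies of $\mathcal H$. Every value of $W$ has positive probability, so

$$\mathcal K_\theta=\{\tilde g:\mathrm{MSE}_\theta(\tilde g)\le r(\theta)\}$$

is closed, bounded and convex, and hence weakly compact.

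Let $\Theta_0\subset\Theta$ be finite, and consider estimators with values in the convex hull of $g(\Theta_0)$. They form a compact convex set that contains the Bayes estimator for each prior $\pi$ on $\Theta_0$. The minimax theorem and (3.9) give

$$\min_{\tilde g}\max_{\theta\in\Theta_0}\big(\mathrm{MSE}_\theta(\tilde g)-r(\theta)\big)=\max_\pi\min_{\tilde g}\sum_{\theta\in\Theta_0}\pi(\theta)\big(\mathrm{MSE}_\theta(\tilde g)-r(\theta)\big)\le0.$$

The sets $\mathcal K_\theta$ therefore have the finite intersection property, so some $\tilde g(W)$ lies in all of them. Its conditional expectation given the original data is a non-randomized estimator that satisfies (2.2). ∎

## 4. Consistency in Inverse Problems

Throughout this section $\{\kappa_j\}_{j=1}^\infty$ satisfies $\sup_j\|\kappa_j\|<\infty$, and there is one datum for each kernel. As in [3], consistency means convergence in probability at each model as $n\to\infty$.

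### 4.1. Arbitrary parameters

**Corollary 4.1.** *Let $\mathcal T$ be superreflexive, let $F(\Theta)$ be bounded, and let $g$ map $\Theta$ into a separable metric space. If $g$ is consistently estimable under $N(0,\sigma^2)$ errors for every $\sigma$, then it is consistently estimable under every error distribution.*

*Proof.* Let $\{\gamma_i\}$ be dense in the metric space. The mapping $h(\gamma)=(2^{-i}\min\{1,d(\gamma,\gamma_i)\})_{i\ge1}$ is a homeomorphism onto a bounded subset of $\ell_2$. If $\hat g_n$ is consistent, then $h(\hat g_n)$ converges to $h(g(\theta))$ in mean square.

The number $\sigma_+$ in Corollary 2.4 does not depend on $n$. Hence under $\mu$ there are estimators $\tilde h_n$ that converge to $h(g(\theta))$ in mean square at every $\theta$. Estimate $g$ by the first $\gamma_i$ that comes within $1/n$ of minimizing $\|h(\gamma_i)-\tilde h_n\|$. ∎

### 4.2. Convex sets of models

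We return to the linear problem (1.1). Put $K_n\theta=(\langle\kappa_j,\theta\rangle)_{j\le n}$, and let $|\cdot|$ denote the Euclidean norm. For $\ell\in\mathcal T^*$, Donoho's modulus of continuity is

$$\omega_n(e)=\sup\{\ell(\theta-\theta'):\theta,\theta'\in\Theta,\ |K_n(\theta-\theta')|\le e\}.$$

**Corollary 4.2.** *Let $\mathcal T$ be superreflexive, and let $\Theta$ be bounded, closed and convex. For every $\mu$, the minimax mean squared error of $\ell(\theta)$ is at most $C\omega_n(1)^2$. Here $C$ depends only on $\mathcal T$, $\mu$, and the bounds on $\Theta$ and the kernels. If $\mu$ has finite Fisher information, the minimax mean squared error is at least $c\,\omega_n(1)^2$, where $c=c(\mu)>0$.*

*Proof.* We recall the argument for normal errors from [2]. The set $\Theta-\Theta$ is weakly compact and convex, so the minimax theorem gives

$$\inf_{\lambda\in\mathbb R^n}\Big(\sup_{v\in\Theta-\Theta}\big(\ell(v)-\lambda\cdot K_nv\big)+\sigma|\lambda|\Big)=\omega_n(\sigma).$$

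The first term bounds the bias of $\lambda\cdot X$ plus a suitable constant. The second is its standard deviation. Thus the minimax mean squared error under $N(0,\sigma^2)$ is at most $\omega_n(\sigma)^2$. By convexity, $\omega_n(\sigma)\le\max(1,\sigma)\omega_n(1)$. Corollary 2.4(i) now gives the upper bound.

Let $I$ be the Fisher information, and put $e=\min(1,I^{-1/2})$. By Lemma A.4, models with $|K_n(\theta-\theta')|\le e$ have data distributions within $1/2$ in total variation. The usual two-point argument bounds the minimax mean squared error below by $\omega_n(e)^2/16\ge e^2\omega_n(1)^2/16$. ∎

The infinite-dimensional analogue of the condition in [3, Example 2.13] is

$$\sum_{j=1}^\infty\langle\kappa_j,\theta-\theta'\rangle^2=\infty\qquad\text{for all distinct }\theta,\theta'\in\Theta. \tag{4.1}$$

**Theorem 4.3.** *Let $\mathcal T$ be superreflexive, let the kernels be bounded, and let $\Theta$ be closed and convex, not necessarily bounded. If (4.1) holds, the model is consistently estimable in norm under every error distribution. If $\mu$ has finite Fisher information, (4.1) is also necessary.*

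*Proof.* Suppose (4.1) fails. By convexity there are distinct models for which the sum is at most $1/I$. By Lemma A.4, their data distributions are within $1/2$ in total variation for every $n$. No estimator is consistent at both.

Suppose (4.1) holds, and let $\Theta_r=\Theta\cap rB$. We claim that, on $\Theta_r$, $\omega_n(e)\to0$ for each $\ell$ and $e$. Otherwise there are $v_n\in\Theta_r-\Theta_r$ with $|K_nv_n|\le e$ and $\ell(v_n)$ bounded away from zero. A weak cluster point $v\in\Theta_r-\Theta_r$ is nonzero and satisfies $|K_Nv|\le e$ for all $N$. This contradicts (4.1). By Corollary 4.2, each $\ell$ is therefore estimable uniformly consistently on each $\Theta_r$.

Let $\{\ell_i\}$ be dense in $\mathcal T^*$. For $k_n\to\infty$ slowly enough, there are estimators $\hat\ell_{i,n}$ such that, for each $\theta\in\Theta_{k_n}$,

$$\max_{i\le k_n}|\hat\ell_{i,n}-\ell_i(\theta)|<1/k_n \tag{4.2}$$

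with probability at least $1-1/k_n$. Fix a dense sequence in $\Theta$. Among its members that satisfy (4.2), let $\hat\theta_n$ be the first that comes within $1/k_n$ of minimizing $\Phi$. If there are none, choose any fixed model.

When the true $\theta$ satisfies (4.2), we have

$$\Phi(\hat\theta_n)\le\Phi(\theta)+1/k_n,\qquad\max_{i\le k_n}|\ell_i(\hat\theta_n-\theta)|\le2/k_n.$$

Any sequence with these two properties converges weakly to $\theta$. By (A.1) and the weak lower semicontinuity of $\Phi$, it also converges in norm. ∎

### 4.3. Spaces in which tails matter

The space $\mathcal T$ *contains $\ell_1^d$ uniformly* if, for every $d$, there are $e_1,\dots,e_d\in\mathcal T$ with

$$\sum_i|c_i|\le\Big\|\sum_ic_ie_i\Big\|\le2\sum_i|c_i|\qquad\text{for all }c\in\mathbb R^d. \tag{4.3}$$

Examples include $\ell_1$, $c_0$, $L_1[0,1]$ and $C[0,1]$.

**Theorem 4.4.** *Suppose $\mathcal T$ contains $\ell_1^d$ uniformly. There are bounded kernels and a compact convex set $\Theta$ such that (4.1) holds and the model is consistently estimable in norm under every normal error distribution, but not under standard Cauchy errors.*

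The proof depends on the fact that Cauchy errors can hide a sum of many small signals.

**Lemma 4.5.** *Given $s,R,\eta>0$, there are $N\in\mathbb N$, a distribution $\Pi$ on $\mathbb R^N$, and a measurable family $\{\pi_u:|u|\le R\}$ of distributions on $[-s,s]^N$ with the following properties. Under $\pi_u$, we have $N^{-1/2}\sum_jx_j=u$. Adding i.i.d. standard Cauchy errors to $x\sim\pi_u$ gives a distribution within $\eta$ of $\Pi$ in total variation.*

*Proof.* Let $f$ be the Cauchy density, and let $\rho$ be uniform on $[-b,b]$, where $b=\min(1,s/3,\eta/2)$. For $|a|\le1$ we have $f(y)/4\le f(y-a)\le4f(y)$. We claim that

$$\inf\int\frac{((h\rho)*f)^2}{f}=0, \tag{4.4}$$

where the infimum is over bounded $h$ with $\int h\,d\rho=0$ and $\int a\,h(a)\,\rho(da)=1$.

Suppose not. By the Riesz representation theorem there is $\psi\in L_2(f)$ such that $\Psi(a)=\int\psi(y)f(y-a)\,dy$ satisfies

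$$\int\Psi h\,d\rho=\int a\,h(a)\,\rho(da)$$

for all bounded $h$ of mean zero. Then $\Psi(a)-a$ is constant on $[-b,b]$. Since $\Psi$ is a Poisson integral, it is real analytic, so $\Psi(a)-a$ is constant on $\mathbb R$. But $\int f(y-a)^2/f(y)\,dy=1+a^2/2$. Hence, for every $k$,

$$|\Psi(a)|\le k+\|\psi1\{|\psi|>k\}\|_{L_2(f)}\sqrt{1+a^2/2}.$$

This gives $\Psi(a)=o(|a|)$, a contradiction.

Choose $h$ for which the integral in (4.4) is at most $\varepsilon$, and take $N\ge R^2\|h\|_\infty^2$. Then $\rho_u=(1+uh/\sqrt N)\rho$ is a probability distribution with mean $u/\sqrt N$. Let $\Pi=(\rho*f)^{\otimes N}$. The $\chi^2$ divergence of $(\rho_u*f)^{\otimes N}$ from $\Pi$ is at most $e^{4R^2\varepsilon}-1$. For small $\varepsilon$, their total variation distance is therefore at most $\eta/2$.

Draw $\xi_1,\dots,\xi_N$ independently from $\rho_u$, with average $\bar\xi$. Let $\pi_u$ be the distribution of the vector

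$$x_j=\xi_j-\bar\xi+u/\sqrt N.$$

Then $|x_j|\le3b$, the sum is as required, and $\mathbb E|x-\xi|^2\le b^2$. The Cauchy Fisher information is $1/2$. By Lemma A.4, replacing $\xi$ by $x$ moves the data distribution by at most $b\le\eta/2$. ∎

*Proof of Theorem 4.4.* Put $d_0=1$. Given $d_{k-1}$, obtain $N_k$ from Lemma 4.5 with

$$s=2^{-k},\qquad R=d_{k-1},\qquad\eta=2^{-k-3}/d_{k-1}.$$

Put $n_k=d_{k-1}N_k$ and $d_k=2^{n_k}$.

Every subspace of finite codimension also contains vectors satisfying (4.3). Indeed, if the codimension is $c$, each block of $c+1$ vectors $e_i$ has a nonzero combination in the subspace, and we can use normalized combinations from disjoint blocks. By Lemma A.2 we can therefore choose, successively, subspaces $E_k$ spanned by $d_k$ vectors satisfying (4.3), so that the projections of their closed span onto $E_0+\dots+E_k$ have norm at most 2. The component $\theta_k\in E_k$ of a vector $\theta$ in that span then satisfies $\|\theta_k\|\le4\|\theta\|$. Identify $\theta_k$ with its coefficient vector in $\mathbb R^{d_k}$.

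For $k\ge1$, let $T_k$ be the $n_k\times d_k$ matrix whose columns are all the vectors in $\{-1,1\}^{n_k}$. The *level-$k$ kernels* are the coordinates of $\theta\mapsto T_k\theta_k$. They extend to $\mathcal T$ with norm at most 4. List the kernels level by level.

Let $\Lambda_k:\mathbb R^{n_k}\to\mathbb R^{d_{k-1}}$ sum successive blocks of length $N_k$ and divide by $\sqrt{N_k}$. Define

$$\Theta=\Big\{\sum_{k\ge0}\theta_k:\ \|\theta_k\|_1\le2^{-k},\ \ \Lambda_{k+1}T_{k+1}\theta_{k+1}=d_k\theta_k\ \text{ for all }k\ge0\Big\}.$$

This set is compact and convex.

*Normal errors.* As operators between Euclidean spaces, $\Lambda_k$ has norm one and $T_k$ has norm at most $d_k$. If $v$ is a difference of two models, then for $k\ge1$,

$$|T_{k+1}v_{k+1}|\ge d_k|v_k|\ge|T_kv_k|.$$

The first inequality also holds for $k=0$. If $v\ne0$, the norms $|T_kv_k|$ are thus eventually bounded away from zero, which proves (4.1).

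Since $\Theta$ is compact, the argument in Theorem 4.3 gives $\omega_n(\sigma)\to0$ for every $\ell$ and $\sigma$. The affine estimators in the proof of Corollary 4.2 then estimate each $\ell$ uniformly consistently under normal errors. Take a sequence $\{\ell_i\}$ that separates points. It determines the norm topology on the compact set $\Theta$, so an estimator chosen to satisfy (4.2) is consistent in norm.

*Cauchy errors.* Define two priors, starting from $\theta_0=1$ and from $\theta_0=-1$. Given $\theta_{k-1}$, draw the blocks of $x\in[-2^{-k},2^{-k}]^{n_k}$ independently from the distributions $\pi_u$, with $u$ running through the coordinates of $d_{k-1}\theta_{k-1}$. Give $\theta_k$ the coefficient

$$2^{-k}\prod_{j\le n_k}\frac{1+2^k\varsigma_jx_j}2$$

at the column $\varsigma\in\{-1,1\}^{n_k}$. Then $\|\theta_k\|_1=2^{-k}$ and $T_k\theta_k=x$, so both priors are carried by $\Theta$.

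Given the components and data of earlier levels, the level-$k$ data have a distribution within $2^{-k-3}$ of a fixed one. Under either prior, the data from any finite number of levels are therefore within $1/8$ of the same product distribution. The two data distributions remain within $1/4$ of each other. By dominated convergence, a consistent estimator would identify the sign of $\theta_0$ with probability tending to one under both priors. This is impossible. ∎

**Corollary 4.6.** *For a separable Banach lattice $\mathcal T$, the conclusion of Corollary 2.4(i) holds if and only if $\mathcal T$ is superreflexive.*

*Proof.* That conclusion implies the conclusion of Corollary 4.1. If the lattice is not superreflexive, Theorems A.3 and 4.4 give a counterexample. ∎

**Remark 4.7.** The bound on the kernels cannot be dropped, even in a Hilbert space. Repeat the construction with all the basis vectors of the spaces $E_k$ orthonormal. The set $\Theta$ is still compact and the experiment is unchanged, but the level-$k$ kernels have norm $\sqrt{d_k}$.

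## 5. Conclusions

For bounded problems on superreflexive spaces, upper bounds on mean squared error proved for normal errors carry over to every known error distribution, at a cost that does not grow with the problem. For smooth densities, lower bounds carry over too. The one-dimensional finding of Evans and Stark, that tails do not affect consistency, thus persists for closed convex sets in Hilbert spaces and reflexive $L_p$ spaces when the kernels are bounded. It fails in $\ell_1$ and $C[0,1]$.

We do not know whether the comparison holds in the spaces that are neither superreflexive nor contain $\ell_1^d$ uniformly. We have not treated losses such as the supremum norm, and we give no necessary condition for consistency when the Fisher information is infinite.

## Appendix A. Facts about Banach Spaces and Fisher Information

**Theorem A.1** (Pisier [12]). *If $\mathcal T$ is superreflexive, there are $q\in[2,\infty)$, $c_0>0$ and an equivalent norm whose $q$th power $\Phi$ satisfies*

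$$\Phi\Big(\frac{u+v}2\Big)+c_0\|u-v\|^q\le\frac{\Phi(u)+\Phi(v)}2,\qquad u,v\in\mathcal T. \tag{A.1}$$

Superreflexive spaces are reflexive, so $\Phi$ has a unique minimizer $u$ on each nonempty closed convex set. If $v$ lies in that set, then $\Phi((u+v)/2)\ge\Phi(u)$, and hence

$$\Phi(v)\ge\Phi(u)+2c_0\|u-v\|^q. \tag{A.2}$$

**Lemma A.2** (Mazur; see [7, §1.a]). *If $E\subset\mathcal T$ is finite-dimensional and $\varepsilon>0$, there is a closed subspace $E'$ of finite codimension such that $\|u\|\le(1+\varepsilon)\|u+v\|$ for all $u\in E$ and $v\in E'$.*

**Theorem A.3** (see [8, §1.f]). *A Banach lattice that does not contain $\ell_1^d$ uniformly is superreflexive.*

**Lemma A.4** (see, e.g., [5]). *Let $\epsilon$ have i.i.d. coordinates with density $f$, where $\sqrt f$ is absolutely continuous and the Fisher information $I=4\int((\sqrt f)')^2$ is finite. The distributions of $x+\epsilon$ and $x'+\epsilon$ are within $\frac12\sqrt I\,|x-x'|$ in total variation.*

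*Proof.* By Minkowski's inequality, $\int(\sqrt{f(y-a)}-\sqrt{f(y)})^2dy\le Ia^2/4$. The squared $L_2$ distance between root densities is subadditive over products, and that distance bounds the total variation distance. ∎

## References

[1] S. Ben-David, D. Pál and S. Shalev-Shwartz. Agnostic online learning. *Proc. 22nd Conference on Learning Theory*, 2009.

[2] D. L. Donoho. Statistical estimation and optimal recovery. *Ann. Statist.* 22:238–270, 1994.

[3] S. N. Evans and P. B. Stark. Inverse problems as statistics. *Inverse Problems* 18:R55–R97, 2002.

[4] I. Grama and M. Nussbaum. Asymptotic equivalence for nonparametric regression. *Math. Methods Statist.* 11:1–36, 2002. arXiv:2412.14800.

[5] I. A. Ibragimov and R. Z. Has'minskii. *Statistical Estimation: Asymptotic Theory.* Springer, 1981.

[6] K.-C. Li. Regression models with infinitely many parameters: consistency of bounded linear functionals. *Ann. Statist.* 12:601–611, 1984.

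[7] J. Lindenstrauss and L. Tzafriri. *Classical Banach Spaces I.* Springer, 1977.

[8] J. Lindenstrauss and L. Tzafriri. *Classical Banach Spaces II.* Springer, 1979.

[9] M. Lou, G. Bresler and A. Pananjady. Computationally efficient reductions between some statistical models. arXiv:2402.07717.

[10] A. Makur and Y. Polyanskiy. Comparison of channels: criteria for domination by a symmetric channel. arXiv:1609.06877.

[11] M. Mollenhauer, N. Mücke, D. Meunier and A. Gretton. Regularized least squares learning with heavy-tailed noise is minimax optimal. arXiv:2505.14214.

[12] G. Pisier. Martingales with values in uniformly convex spaces. *Israel J. Math.* 20:326–350, 1975.

[13] I. J. Schoenberg. Metric spaces and positive definite functions. *Trans. Amer. Math. Soc.* 44:522–536, 1938.

[14] L. A. Shepp. Distinguishing a sequence of random variables from a translate of itself. *Ann. Math. Statist.* 36:1107–1112, 1965.
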